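\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\spn}{\operatorname{span}}
\def\para#1{\vskip 0.4\baselineskip\noindent{\bf #1}}
\def\qed{$\qquad \Box$}

\title{\LARGE \bf
Classification of Nondegenerate Analytic Markov Games and Differential
Games Having Saddle Points under All Convex Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This work determines which discrete Markov games have saddle points in
ordinary controls for all compact convex control constraints and all
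state costs. The data are assumed to be real analytic and to satisfy a
rank condition. If both controls have dimension at least two, then at
each state, after a control-dependent time change, either the data are
separable, or the transitions are bi-affine and the cost is
convex-concave. If a control is scalar and a nonplanarity condition
holds, the same is true after a relabeling of that control, except for
one further class in which its player has a dominant action. The same
classification holds for Isaacs' condition in regime-switching
stochastic differential games.
\end{abstract}

\section{Introduction}

Zero-sum dynamic games are used to model pursuit and evasion,
worst-case design, and the control of queues and networks. In such
applications one wants the upper and lower values to agree without
randomization, and this is usually secured by a structural hypothesis
on the data. The best known is separability, under which the dynamics
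and the cost are sums of one term for each player
\cite{Isaacs,RTV,Kushner02}. Seeking to relax it, Song and Yin
\cite{SongY} showed that convex-concave data can be used instead. For
regime-switching diffusions, this allows a bi-affine drift with a
convex-concave running cost; see also \cite{SongYZ}. Both hypotheses
are useful for the same reason. They give a saddle point whatever the
value function turns out to be, and whatever convex bounds are placed
on the controls.

In this paper, we ask which other data have this property. No form is
assumed for the dependence of the transition law on the controls. For
analytic data satisfying the nondegeneracy conditions (R2) and (R3)
below, we obtain the complete list. When both controls have dimension
at least two, the two sufficient conditions of \cite{SongY}, taken up
to a time change, are the only ones. A scalar control may in addition
be relabeled, and it allows exactly one more class. As a consequence,
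suppose that a differential game of this regularity is defined for all
control values in $\rr^m\times\rr^n$, $m,n\ge2$, and is not a time
change of a separable game at a given state. Then Isaacs' condition
holds there under all compact convex constraints if and only if the
drift is bi-affine, the cost is convex-concave, and the diffusion
matrix and switching rates are uncontrolled.

Sufficiency is elementary. It rests on the minimax theorem and on the
passage to ratios, which goes back to von Neumann \cite{von};
control-dependent time steps are also standard in Markov chain
approximation \cite{KushnerD}. Our contribution is necessity. The
closest converse results known to us concern finite game forms with
freely valued outcomes. Such a form has a saddle point for all payoffs
exactly when it is tight \cite{Gurvich,GurvichN}, and Bordais, Bouyer,
and Le Roux \cite{BBL} showed that these are the local interactions
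that make concurrent graph games determined. For a single payoff
function there are abstract necessary and sufficient conditions for
the minimax equality; see \cite{FrenkK}. These criteria do not say
what form the dynamics must take, and we know of no earlier result
that does.

The proof regards the transition law as a surface parametrized by the
controls. For scalar controls, time-changed separable laws are the
projective translation surfaces, and time-changed bi-affine laws are
the doubly ruled quadrics. The former were characterized by Degen
through the planarity of all parameter rectangles; see Bobenko,
Pottmann, and R\"orig \cite[Theorem 5.2]{BPR}. We borrow from this
classical theory the Laplace equation of a conjugate net, its
integrability conditions, and an argument on pairwise intersecting
lines (cf.\ \cite[Theorem 2.4]{BPR}). The main task is to derive the
geometric conditions from the existence of saddle points.

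The paper proceeds as follows. Section II formulates the problem and
reduces it to static games. Section III proves the classification.
Section IV applies it to stochastic differential games and their Markov
chain approximations. Section V gives examples and discusses the
hypotheses.

\section{Formulation}

Let $S$ be a finite state space, $\partial S\subset S$ a set of
absorbing states, and $S^o=S\setminus\partial S$. Player 1 chooses $u$
to minimize and player 2 chooses $v$ to maximize. The transition
probabilities $p(x,y|u,v)$ and the running cost $c(x,u,v)$ are
continuous functions of
$$z=(u,v)\in\Omega=U_1\times U_2,$$
where $U_1\subset\rr^m$ and $U_2\subset\rr^n$ are nonempty, open, and
convex. A {\it constraint} is a product $K=K_1\times K_2\subset\Omega$
of nonempty compact convex sets. We assume that, for each constraint,
there are $N_0$ and $\gamma>0$ such that the chain $\{x_j\}$ is
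absorbed by time $N_0$ with probability at least $\gamma$, from every
state and under every admissible policy with values in $K$.

Given a constraint and {\it state costs} $\ell:S^o\to\rr$ and
$\psi:\partial S\to\rr$, the total cost is the expectation of
$$\sum_{j=0}^{N-1}\big[c(x_j,u_j,v_j)+\ell(x_j)\big]+\psi(x_N),$$
where $N$ is the absorption time. Let $V^+$ be the value when player 1
moves first at each step, and $V^-$ the value when player 2 does. For
$W:S\to\rr$, put
$$\phi_{x,W}(u,v)=\sum_{y\in S}p(x,y|u,v)W(y)+c(x,u,v).$$
By dynamic programming (see \cite{KC} and \cite[Section II]{SongY}),
$V^+$ and $V^-$ are the unique functions that equal $\psi$ on
$\partial S$ and satisfy, for $x\in S^o$,
\begin{align}
V^+(x)&=\ell(x)+\min_{u\in K_1}\max_{v\in K_2}\phi_{x,V^+}(u,v),
\label{udpe}\\
V^-(x)&=\ell(x)+\max_{v\in K_2}\min_{u\in K_1}\phi_{x,V^-}(u,v).
\label{ldpe}
\end{align}
Costs of either sign are allowed, since the $N_0$th iterate of each
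right-hand side is a contraction.

\begin{defn}
The game has {\it robust saddle points} if $V^+=V^-$ for every
constraint and all state costs $\ell,\psi$.
\end{defn}

\begin{defn}
Let $E$ be a finite-dimensional space of continuous functions on
$\Omega$ that contains the constants, and let $c$ be continuous on
$\Omega$. The pair $(E,c)$ has the {\it saddle property} if
\begin{equation}\label{mm}
\min_{K_1}\max_{K_2}f=\max_{K_2}\min_{K_1}f
\end{equation}
for every $f\in c+E$ and every constraint $K_1\times K_2$.
\end{defn}

Recall that (\ref{mm}) is equivalent to the existence of
$(u^*,v^*)\in K$ with $f(u^*,v)\le f(u^*,v^*)\le f(u,v^*)$ on $K$. Let
$$E_x=\spn\{p(x,y|\cdot,\cdot):y\in S\},\quad c_x=c(x,\cdot,\cdot).$$
The space $E_x$ contains the constants. The next lemma is the reduction
to static games used in \cite{SongY}, together with its converse.

\begin{lem}\label{static}
The game has robust saddle points if and only if $(E_x,c_x)$ has the
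saddle property for every $x\in S^o$.
\end{lem}

\para{Proof.} If every pair has the saddle property, then $V^+$ solves
(\ref{ldpe}), so $V^+=V^-$. Conversely, fix $K$ and $W$. Choose
$\psi=W$ on $\partial S$ and
$\ell(x)=W(x)-\min_{K_1}\max_{K_2}\phi_{x,W}$ on $S^o$. Then $V^+=W$ by
uniqueness. If also $V^-=W$, then (\ref{ldpe}) gives (\ref{mm}) for
$\phi_{x,W}$. Every element of $c_x+E_x$ has this form. \qed

\section{Classification of Games with Saddle Points}

In this section, we classify the pairs $(E,c)$ that have the saddle
property. Write $\F=c+E$ and $\widehat E=E+\rr c$. Let $X(z)\in E^*$
and $Z(z)\in\widehat E^*$ denote evaluation at $z$. When $E=E_x$, one
may identify $X(z)$ with the probability vector $p(x,\cdot|z)$.
Subscripts $\xi,\xi'\in\rr^m$ denote directional derivatives in $u$,
and subscripts $\eta,\eta'\in\rr^n$ denote directional derivatives in
$v$. We use the following assumptions.

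\begin{itemize}
\item[(R1)] The function $c$ and the elements of $E$ are real analytic
on $\Omega$.
\item[(R2)] At each point of $\Omega$, the Jacobian of $X$ has rank $m$
with respect to $u$, rank $n$ with respect to $v$, and rank at least
$\min\{3,m+n\}$ with respect to $(u,v)$.
\item[(R3)] If $\min\{m,n\}=1$, then for some $(z,\xi,\eta)$ the
vectors $X_\xi,X_\eta,X_{\xi\xi},X_{\xi\eta},X_{\eta\eta}$ at $z$ span
at least three dimensions.
\end{itemize}

The first two requirements in (R2) say that neither player has a
redundant control direction. The players may act in the same
directions, as they do when $X=(1,u-v)$ and $m=n\ge3$. For $m=n=1$ and
under (R1) and (R2), condition (R3) just says that $\dim E\ge4$, since
it fails exactly when the tangent plane of $X$ is constant.

A function is {\it separable} if it has the form $f_1(u)+f_2(v)$, and
{\it bi-affine} if it is affine in $u$ and affine in $v$. A {\it
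relabeling} of a scalar control is an analytic change of that variable
with positive derivative. Controls of higher dimension are never
relabeled.

\begin{defn}\label{types}
The pair $(E,c)$ is of type (T1), (T2), or (T3) if there is an analytic
function $D>0$ on $\Omega$ with the corresponding property below.
\begin{itemize}
\item[(T1)] $Df$ is separable for every $f\in\widehat E$.
\item[(T2)] After a relabeling of the scalar controls, if there are
any, $Dg$ is bi-affine for every $g\in E$, and $Dc$ is convex in $u$
and concave in $v$.
\item[(T3)] $m=1$, and there are analytic functions $\rho(u,v)>0$ and
$\kappa(u)$, with $\kappa$ nondecreasing, such that
$$(Dc)_u=\kappa\rho,\qquad (Dg)_u\in\rr\rho\quad(g\in E).$$
Alternatively, $n=1$ and the same holds with derivatives in $v$ and a
nonincreasing $\kappa(v)$.
\end{itemize}
\end{defn}

The factor $D$ is a time change. It turns the probabilities $p$ into
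jump rates $Dp$, and the cost per step $c$ into the cost rate $Dc$.

We begin with the basic obstruction to a saddle point.

\begin{lem}\label{thin}
Let $F(s,t)$ be $C^1$ near $\{0\}\times[t_0,t_1]$, with
$$F(0,t_0)=F(0,t_1)=0>F(0,t)\quad(t_0<t<t_1).$$
Suppose that $F$ has a saddle point on $[-\delta,\delta]\times[t_0,t_1]$
for all small $\delta>0$, where $s$ minimizes. Then
$F_s(0,t_0)F_s(0,t_1)\ge0$.
\end{lem}

\para{Proof.} Suppose that the product is negative, and let
$(s_\delta,t_\delta)$ be saddle points. As $\delta\to0$, every limit
point of $t_\delta$ maximizes $F(0,\cdot)$. After reflections, we may
assume that $t_\delta\to t_0$ along a sequence and that
$F_s(0,t_0)>0>F_s(0,t_1)$. For small $\delta$ in this sequence,
$F(\cdot,t_\delta)$ is strictly increasing on $[-\delta,\delta]$. Hence
$s_\delta=-\delta$, and
$$F(-\delta,t_\delta)<F(0,t_\delta)\le0<F(-\delta,t_1).$$
So $t_\delta$ does not maximize $F(s_\delta,\cdot)$, a contradiction.
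\qed

For the next four lemmas, assume (R1)--(R3) and the saddle property.
Call a triple $(z,\xi,\eta)$ {\it free} if $X_\xi$ and $X_\eta$ are
independent at $z$. On the constant function $1$, the functional $X$
equals $1$ and all its derivatives vanish. Thus $X,X_\xi,X_\eta$ are
independent at a free triple, and the numbers $f,f_\xi,f_\eta$ at $z$
can be prescribed at will, for $f\in E$ as well as for $f\in\F$.

We use {\it generic} to mean outside the zero set of a nonzero
polynomial. By (R2), at each $z$ a generic pair $(\xi,\eta)$ is free.
Moreover, for generic directions,
\begin{equation}\label{gen}
\begin{aligned}
X_\xi\wedge X_{\xi'}\wedge X_\eta&\ne0\quad\hbox{if }m\ge2,\\
X_\xi\wedge X_\eta\wedge X_{\eta'}&\ne0\quad\hbox{if }n\ge2.
\end{aligned}
\end{equation}
To see the first line, note that either some $X_\eta$ lies outside the
range of $\xi\mapsto X_\xi$, or this range has dimension at least
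three. In both cases an independent triple exists. The second line is
symmetric. Since $X$ is a restriction of $Z$, (\ref{gen}) also holds
for $Z$.

\begin{lem}\label{laplace}
Let $Y$ be $X$ or $Z$, and suppose that
$Y_\xi\wedge Y_\eta\wedge Y_{\xi\eta}\equiv0$. Then there are unique
linear forms $A$ on $\rr^n$ and $B$ on $\rr^m$, analytic in $z$, such
that
\begin{equation}\label{lap}
Y_{\xi\eta}=A(\eta)Y_\xi+B(\xi)Y_\eta.
\end{equation}
If $m\ge2$, then $\partial_{\xi'}B(\xi)=\partial_\xi B(\xi')$ and
\begin{equation}\label{inv1}
\partial_\xi A(\eta)=A(\eta)B(\xi).
\end{equation}
If $n\ge2$, then $\partial_{\eta'}A(\eta)=\partial_\eta A(\eta')$ and
\begin{equation}\label{inv2}
\partial_\eta B(\xi)=A(\eta)B(\xi).
\end{equation}
\end{lem}

\para{Proof.} Fix $z$. For $m=n=1$, (\ref{lap}) is immediate, so by
symmetry let $m\ge2$. Take a generic $\eta$ and work modulo $Y_\eta$.
The linear map $\xi\mapsto Y_\xi$ then has rank at least two by
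(\ref{gen}), and $\xi\mapsto Y_{\xi\eta}$ is pointwise proportional to
it. The factor is constant, as one sees by comparing its values at
$\xi$, $\xi'$, and $\xi+\xi'$ when $\xi$ and $\xi'$ have independent
images. Hence
$$Y_{\xi\eta}=A(\eta)Y_\xi+B^\eta(\xi)Y_\eta$$
with a number $A(\eta)$ and a linear form $B^\eta$. For $n=1$ this is
(\ref{lap}). For $n\ge2$, we also have
$Y_{\xi\eta}=A^\xi(\eta)Y_\xi+B(\xi)Y_\eta$ for generic $\xi$, with
$A^\xi$ linear. The two expansions have the same coefficients at
generic pairs. Fixing one generic $\xi$ shows that $A$ agrees
generically with a linear form, and likewise for $B$. Now (\ref{lap})
follows by continuity.

The forms are unique because free pairs are dense. They therefore solve
a linear system with analytic coefficients and full column rank, and so
are analytic.

Differentiate (\ref{lap}) along $\xi'$, use (\ref{lap}) again, and
subtract the same identity with $\xi$ and $\xi'$ exchanged. With
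$A=A(\eta)$, the result is
\begin{multline*}
[\partial_{\xi'}A-AB(\xi')]Y_\xi-[\partial_\xi A-AB(\xi)]Y_{\xi'}\\
+[\partial_{\xi'}B(\xi)-\partial_\xi B(\xi')]Y_\eta=0.
\end{multline*}
If $m\ge2$, all three coefficients vanish by (\ref{gen}). The case
$n\ge2$ is symmetric. \qed

The classification depends on whether some payoff is curved the wrong
way for one of the players. Let $\N_1$ be the set of free triples at
which some $f\in\F$ satisfies
$$f_\xi=f_\eta=0,\qquad f_{\xi\xi}<0,$$
and let $\N_2$ be the set of free triples at which some $f\in\F$
satisfies
$$f_\xi=f_\eta=0,\qquad f_{\eta\eta}>0.$$
Both sets are open, because at a nearby triple the two equalities are
restored by adding a small element of $E$. Exchanging the players and
replacing $c$ by $-c$ exchanges $\N_1$ and $\N_2$. At every free triple
we have
\begin{equation}\label{tan}
\begin{aligned}
X_{\xi\xi}&\in\spn\{X_\xi,X_\eta\}\quad\hbox{if }\N_1=\emptyset,\\
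X_{\eta\eta}&\in\spn\{X_\xi,X_\eta\}\quad\hbox{if }\N_2=\emptyset.
\end{aligned}
\end{equation}
Indeed, take $f\in\F$ and $g\in E$ whose derivatives along $\xi$ and
$\eta$ vanish at $z$. If $\N_1=\emptyset$, then
$f_{\xi\xi}+tg_{\xi\xi}\ge0$ for all real $t$, so $g_{\xi\xi}=0$. This
gives the first line, and the second is symmetric.

\begin{lem}\label{key}
If $\N_2\ne\emptyset$, then (\ref{lap}) with $Y=Z$ and (\ref{inv2})
hold on $\Omega$. If $\N_1\ne\emptyset$, then (\ref{lap}) with $Y=Z$
and (\ref{inv1}) hold on $\Omega$.
\end{lem}

\para{Proof.} It suffices to prove the first statement. Fix
$(z,\xi,\eta)\in\N_2$ and a corresponding $f$, and subtract a constant
so that $f(z)=0$. Put $z(t)=z+(0,t\eta)$ and
$$\Pi(t)=\spn\{Z(z(t)),Z_\xi(z(t))\}.$$
We claim that, for $t$ in a small interval about $0$, any two of these
planes have a nonzero vector in common.

As $t_0<t_1$ tend to $0$, the functionals
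$$Z(z(t_0)),\quad\frac{Z(z(t_1))-Z(z(t_0))}{t_1-t_0},\quad
Z_\xi(z(t_0))$$
tend to $Z,Z_\eta,Z_\xi$ at $z$. The limits vanish on $f$ and are
independent on $E$. So for small $t_0,t_1$ there is $\tilde f\in\F$,
close to $f$, such that
$$\tilde f(z(t_0))=\tilde f(z(t_1))=\tilde f_\xi(z(t_0))=0$$
and $\tilde f_{\eta\eta}(z(t))>0$ on $[t_0,t_1]$. Choose
$\theta\in\{-1,1\}$ with $\theta\tilde f_\xi(z(t_1))\ge0$. If
$\Pi(t_0)\cap\Pi(t_1)=\{0\}$, there is $e\in\widehat E$ that vanishes
at $z(t_0)$ and $z(t_1)$ and has
$$e_\xi(z(t_0))=-\theta,\qquad e_\xi(z(t_1))=\theta.$$
For small $\e>0$, the function $\tilde f+\e e$ is a positive multiple
of an element of $\F$, so it has a saddle point on every constraint.
Set
$$F(s,t)=(\tilde f+\e e)(z+(s\xi,t\eta)).$$
Then $F(0,\cdot)$ is strictly convex on $[t_0,t_1]$ and vanishes at the
endpoints, while $F_s(0,t_0)F_s(0,t_1)<0$. This contradicts
Lemma~\ref{thin} and proves the claim.

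Planes that meet pairwise in nonzero vectors either lie in one
three-dimensional space or all contain one nonzero vector. The first
case is impossible here. The span of the $\Pi(t)$ contains
$Z,Z_\xi,Z_\eta,Z_{\eta\eta}$ at $z$, and these are independent,
because the first three are independent and vanish on $f$ while the
fourth does not. Hence there is $P\ne0$ with
$$P=\lambda(t)Z_\xi(z(t))+\mu Z(z(t))$$
for small $t$. Here $\lambda$ is smooth and $\mu=P(1)$ is constant.
Differentiation gives
$$\lambda'Z_\xi+\lambda Z_{\xi\eta}+\mu Z_\eta=0.$$
For small $t$ the triple $(z(t),\xi,\eta)$ is free. So $\lambda(t)=0$
would force $\mu=0$ and $P=0$. Thus $\lambda\ne0$, and
\begin{equation}\label{along}
Z_{\xi\eta}=-\frac{\lambda'}{\lambda}Z_\xi-\frac{\mu}{\lambda}Z_\eta
\quad\hbox{along }z(t).
\end{equation}
In particular $Z_\xi\wedge Z_\eta\wedge Z_{\xi\eta}$ vanishes on the
open set $\N_2$, and hence everywhere by analyticity.
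Lemma~\ref{laplace} gives (\ref{lap}). Comparing with (\ref{along}),
$$\partial_\eta B(\xi)=(-\mu/\lambda)'=\mu\lambda'/\lambda^2
=A(\eta)B(\xi).$$
So (\ref{inv2}) holds on $\N_2$, and therefore everywhere. \qed

\begin{lem}\label{caseA}
If $\N_1\cup\N_2\ne\emptyset$, then $(E,c)$ is of type {\rm(T1)} or
{\rm(T3)}.
\end{lem}

\para{Proof.} By symmetry assume $\N_2\ne\emptyset$, so that
(\ref{lap}) holds for $Z$ and (\ref{inv2}) holds.

Suppose first that $m\ge2$ or $\N_1\ne\emptyset$. Then (\ref{inv1})
holds too, by Lemma~\ref{laplace} or Lemma~\ref{key}. Together with the
symmetry relations of Lemma~\ref{laplace}, this shows that the one-form
$\omega=B(du)+A(dv)$ is closed. As $\Omega$ is convex, there is an
analytic $D>0$ with $dD=-D\omega$. By (\ref{inv2}) we have
$D_{\xi\eta}=0$, so
$$(DZ)_{\xi\eta}=D[Z_{\xi\eta}-A(\eta)Z_\xi-B(\xi)Z_\eta]=0.$$
This is (T1).

It remains to treat $m=1$ and $\N_1=\emptyset$. Regard $B$ as a scalar,
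and choose an analytic $D>0$ with $D_u=-BD$. Then $(DZ)_u=D(Z_u-BZ)$.
By (\ref{lap}) and (\ref{inv2}),
$$\partial_\eta(Z_u-BZ)=A(\eta)(Z_u-BZ).$$
Integrating along segments from a fixed point of $U_2$, we obtain
\begin{equation}\label{cone}
(DZ)_u=\rho(u,v)P(u)
\end{equation}
with $\rho>0$ and $P:U_1\to\widehat E^*$ analytic. The restriction of
$P$ to $E$ is
$$Q(u)=(D/\rho)(X_u-BX),$$
which never vanishes. We show that its direction is constant.

Otherwise $Q$ and $Q'$ are independent on an open interval $I$. Fix
$u\in I$, and let $\pi$ be the quotient map of $E^*$ by
$\spn\{Q(u),Q'(u)\}$. At a free triple $((u,v),1,\eta)$, the space
$\spn\{X,X_u,X_\eta\}$ has dimension three and contains $Q$. By
(\ref{tan}) it also contains $Q'$. Its image under $\pi$ therefore has
dimension one, and this image is spanned by $\pi X$ and $\pi X_\eta$.
It follows that $\pi X(u,\cdot)$ vanishes on no open set, and that
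$\pi X\wedge\pi X_\eta=0$ for all $\eta$.

Near any $v$ with $\pi X\ne0$, the direction of $\pi X(u,\cdot)$ is
thus constant. So $X(u,\cdot)$ stays in a fixed three-dimensional space
$L$ containing $Q$ and $Q'$. By the formula for $Q$, the vectors $X_u$
and $X_{uu}$ lie in $L$. Differentiating in $v$, so do $X_\eta$,
$X_{\eta\eta}$, and $X_{u\eta}$. These five vectors vanish on the
constant $1$ while $X\in L$ does not, so they span at most two
dimensions. By continuity this holds on $I\times U_2$, and by
analyticity on $\Omega$. This contradicts (R3).

After moving a positive function of $u$ from $P$ to $\rho$, we may
therefore take $Q$ constant. With $\kappa(u)=P(u)(c)$, (\ref{cone})
gives
$$(Dc)_u=\kappa\rho,\qquad(Dg)_u=Q(g)\rho\quad(g\in E).$$
At any $z$, choose a free triple and $f=c+g\in\F$ with $f=f_u=f_\eta=0$
there. Then $Q(g)+\kappa=0$ at $z$, and since $\N_1=\emptyset$,
$$\rho\kappa'=(Df)_{uu}=Df_{uu}\ge0.$$
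Thus $\kappa$ is nondecreasing, and (T3) holds. \qed

\begin{lem}\label{caseB}
If $\N_1=\N_2=\emptyset$, then $(E,c)$ is of type {\rm(T2)}.
\end{lem}

\para{Proof.} Call a triple {\it twisted} if $X_\xi,X_\eta,X_{\xi\eta}$
are independent. If there is no twisted triple, then by (\ref{tan}) the
five vectors in (R3) never span more than two dimensions. In that case
(R3) forces $m,n\ge2$.

{\it Step 1.} We show that
\begin{equation}\label{par}
X_{\xi\xi}\wedge X_\xi\equiv0,\qquad X_{\eta\eta}\wedge X_\eta\equiv0.
\end{equation}
If $m,n\ge2$, then by (\ref{tan}) and (\ref{gen}), for generic
directions,
$$X_{\xi\xi}\in\spn\{X_\xi,X_\eta\}\cap\spn\{X_\xi,X_{\eta'}\}
=\rr X_\xi,$$
and likewise for $X_{\eta\eta}$.

Otherwise there is a twisted triple $(z,\xi,\eta)$. Choose $g\in E$
with $g=g_\xi=g_\eta=0$ and $g_{\xi\eta}=1$ at $z$. By (\ref{tan}),
$$G(s,t):=g(z+(s\xi,t\eta))=st+O(|s|^3+|t|^3).$$
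Equality (\ref{mm}) is preserved under uniform limits, and
$(c\pm jg)/j\to\pm g$ as $j\to\infty$. So $G$ and $-G$ have saddle
points on $[-\e,\e]^2$. The functions $\e^{-2}G(\e s,\e t)$ converge
uniformly on $[-1,1]^2$ to $st$, whose only saddle point is the origin.
For small $\e$, a saddle point of $G$ is therefore interior, and hence
critical. The origin is a nondegenerate, and so isolated, critical
point of $G$. It must then be the saddle point, which gives
$G(0,t)\le0\le G(s,0)$ for small $s,t$. The same argument for $-G$
gives the opposite inequalities. In particular $g_{\xi\xi\xi}(z)=0$.

By (\ref{tan}), write $X_{\xi\xi}=\lambda X_\xi+\mu X_\eta$ near $z$.
Differentiating along $\xi$ and evaluating on $g$ gives
$\mu(z)=g_{\xi\xi\xi}(z)=0$. The argument for $X_{\eta\eta}$ is the
same. So (\ref{par}) holds on the open set of twisted triples, and
hence everywhere.

{\it Step 2.} By (\ref{par}) and (R2), $X_{\xi\xi}=X_{\Gamma(\xi)}$ for
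a quadratic map $\Gamma$ with $\xi_j\Gamma_i=\xi_i\Gamma_j$. Thus
$\Gamma(\xi)$ is $\xi$ times a linear form. The same holds in $v$, so
\begin{equation}\label{str}
X_{\xi\xi}=2\al(\xi)X_\xi,\qquad X_{\eta\eta}=2\beta(\eta)X_\eta
\end{equation}
for linear forms $\al,\beta$ that are analytic in $z$.

If $m=1$, fix $(u_0,v_0)\in\Omega$ and $g\in E$ with $g_u(u_0,v_0)>0$.
By (\ref{str}), $g_u(\cdot,v_0)>0$ on $U_1$. Take $g(u,v_0)$ as the new
label of $u$. This preserves all our hypotheses and (\ref{par}), and in
the new variable $\al(\cdot,v_0)=0$. If $n=1$, arrange
$\beta(u_0,\cdot)=0$ in the same way. We claim that now
\begin{align}
\partial_\eta\al(\xi)&=\partial_\xi\beta(\eta),\label{c1}\\
\partial_{\xi'}\al(\xi)&=\al(\xi)\al(\xi'),\label{c2}\\
\partial_{\eta'}\beta(\eta)&=\beta(\eta)\beta(\eta').\label{c3}
\end{align}

Abbreviate $\al=\al(\xi)$ and $\beta=\beta(\eta)$. Computing
$X_{\xi\xi\eta\eta}$ from each of the two equations in (\ref{str})
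gives
\begin{multline*}
2(\al_\eta-\beta_\xi)X_{\xi\eta}
+(\al_{\eta\eta}-2\beta\al_\eta)X_\xi\\
-(\beta_{\xi\xi}-2\al\beta_\xi)X_\eta=0.
\end{multline*}
If twisted triples exist, the three coefficients vanish on an open set,
and so identically. This proves (\ref{c1}), and also
\begin{equation}\label{schw}
\partial_\eta(\al_\xi-\al^2)=0,\qquad
\partial_\xi(\beta_\eta-\beta^2)=0.
\end{equation}
If there is no twisted triple, then $m,n\ge2$, and Lemma~\ref{laplace}
gives (\ref{lap})--(\ref{inv2}) for $Y=X$. Compute $X_{\xi\xi\eta}$
from (\ref{str}) and from (\ref{lap}). The coefficients of $X_\xi$ give
$2\al_\eta=A_\xi+AB=2AB$, where $A=A(\eta)$ and $B=B(\xi)$.
Symmetrically $\beta_\xi=AB$. So (\ref{c1}) holds in this case too.

If $m=1$, twisted triples exist, and (\ref{c2}) follows from
(\ref{schw}) and $\al(\cdot,v_0)=0$. If $m\ge2$, polarize (\ref{str})
to get
$$X_{\xi\xi'}=\al(\xi)X_{\xi'}+\al(\xi')X_\xi.$$
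For independent $\xi,\xi'$, the coefficients of $X_\xi$ in
$\partial_{\xi'}X_{\xi\xi}=\partial_\xi X_{\xi\xi'}$ give
$$2\partial_{\xi'}\al(\xi)-\partial_\xi\al(\xi')=\al(\xi)\al(\xi').$$
Exchanging $\xi$ and $\xi'$ and solving the two equations yields
(\ref{c2}), which extends to all $\xi,\xi'$ by continuity. The proof of
(\ref{c3}) is the same.

{\it Step 3.} By (\ref{c1})--(\ref{c3}), the form
$\omega=\al(du)+\beta(dv)$ is closed. Choose an analytic $D>0$ with
$dD=-D\omega$. Then
$$(DX)_{\xi\xi}=D[X_{\xi\xi}-2\al X_\xi+(\al^2-\al_\xi)X]=0,$$
and likewise $(DX)_{\eta\eta}=0$. So $Dg$ is bi-affine for all
$g\in E$. At a free triple, choose $f\in\F$ with $f=f_\xi=f_\eta=0$.
Since $\N_1=\N_2=\emptyset$,
\begin{align*}
(Dc)_{\xi\xi}&=(Df)_{\xi\xi}=Df_{\xi\xi}\ge0,\\
(Dc)_{\eta\eta}&=(Df)_{\eta\eta}=Df_{\eta\eta}\le0.
\end{align*}
Free triples are dense, so $Dc$ is convex-concave. \qed

We are now ready for the main result.

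\begin{thm}\label{main}
A pair $(E,c)$ satisfying {\rm(R1)--(R3)} has the saddle property if
and only if it is of type {\rm(T1)}, {\rm(T2)}, or {\rm(T3)}.
Consequently, a Markov game as in Section II whose pairs $(E_x,c_x)$,
$x\in S^o$, satisfy {\rm(R1)--(R3)} has robust saddle points if and
only if each of these pairs is of one of the three types. The type and
the factor $D$ may depend on $x$.
\end{thm}

\para{Proof.} Necessity follows from Lemmas~\ref{caseA} and
\ref{caseB}. For sufficiency, fix a constraint. We first check that
$Df$ satisfies (\ref{mm}) for every $f\in\F$. This is clear for (T1).
For (T2) it is the minimax theorem for continuous convex-concave
functions on compact convex sets \cite{Sion}, since a relabeling maps
intervals to intervals. For (T3), say with $m=1$, we have
$(Df)_u=(C+\kappa)\rho$ for a constant $C$. Choose $u^*\in K_1$ so that,
within $K_1$, $C+\kappa\le0$ to its left and $C+\kappa\ge0$ to its
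right. Then $u^*$ minimizes $(Df)(\cdot,v)$ for every $v$, which gives
(\ref{mm}).

Now suppose that some $f\in\F$ and $\lambda\in\rr$ satisfy
$$\max_{K_2}\min_{K_1}f<\lambda<\min_{K_1}\max_{K_2}f.$$
Since $D$ is bounded away from zero on $K$,
$$\max_{K_2}\min_{K_1}D(f-\lambda)<0<
\min_{K_1}\max_{K_2}D(f-\lambda).$$
This is impossible, because $f-\lambda\in\F$. The statement on Markov
games follows from Lemma~\ref{static}. \qed

The sufficiency part uses none of (R1)--(R3). Part of the necessity
also survives under weaker regularity.

\begin{cor}\label{weak}
Let $(E,c)$ have the saddle property.
\begin{itemize}
\item[(a)] If $c$ is only continuous and $(E,0)$ satisfies
{\rm(R1)--(R3)}, then $(E,0)$ is of one of the three types.
\item[(b)] Let the data be $C^\infty$, let {\rm(R2)} hold, and let the
condition in {\rm(R3)} hold at a dense set of points $z$. Then every
nonempty open subset of $\Omega$ contains a product of open balls on
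which $(E,c)$ is of one of the three types, with $C^\infty$ in place of
analytic throughout.
\end{itemize}
\end{cor}

\para{Proof.} For (a), each $g\in E$ is the limit of $(c+jg)/j$, so
$(E,0)$ has the saddle property.

For (b), start from any product of balls. Analytic continuation was
used in two ways. In Lemmas~\ref{key} and \ref{caseB}, it extended
identities from an open set of triples. These identities are polynomial
in $(\xi,\eta)$, so for smooth data they hold for all $(\xi,\eta)$ over
a smaller product of balls, and we continue the proof there. In
Lemma~\ref{caseA}, it extended the failure of (R3) from $I\times U_2$
to $\Omega$. That failure now contradicts the density assumption
directly. \qed

\section{Application to Regime-Switching Stochastic Differential Games}

In this section, we apply Theorem~\ref{main} to Isaacs' condition, and
then to the approximating chains of \cite{SongY}.

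\subsection{Formulation}

Consider the system in $\rr^d$
$$dx=b(x,\iota,u,v)\,dt+\sigma(x,\iota,u,v)\,dw.$$
Here $w$ is a Brownian motion, and the regime $\iota$ moves in a finite
set with rates $q_{\iota j}(x,u,v)\ge0$, $j\ne\iota$. Let
$a=\sigma\sigma'$, and let $k(x,\iota,u,v)$ be the running cost. All
coefficients are continuous in $(u,v)\in\Omega$. For $y\in\rr^d$, a
symmetric matrix $M$, and real numbers $r_j$, put
$$H=b\cdot y+\tfrac12{\rm tr}(aM)+\sum_{j\ne\iota}q_{\iota j}r_j+k.$$
Given a constraint, let $H^+=\min_{K_1}\max_{K_2}H$ and
$H^-=\max_{K_2}\min_{K_1}H$. {\it Isaacs' condition} holds at
$(x,\iota)$ if $H^+=H^-$ there for all $y$, $M$, and $r_j$.

This condition is what the existence of the value for all state costs
requires. We recall the argument for one regime and a finite horizon
$T$. Suppose that on $\rr^d\times K$ the functions $b,\sigma,k$ are
bounded, uniformly continuous, and Lipschitz in $x$ uniformly in the
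controls. Take a running cost $k+\ell(x)$ and a terminal cost $\psi$,
with $\ell,\psi$ bounded and Lipschitz. By Fleming and Souganidis
\cite{FS}, the upper and lower values are the unique bounded uniformly
continuous viscosity solutions of
$$V_t+H^\pm(x,\nabla V,\nabla^2V)+\ell=0,\qquad V(T,\cdot)=\psi.$$
They agree if $H^+=H^-$. Conversely, take $\psi\in C_c^\infty(\rr^d)$
and $\ell=-H^+(x,\nabla\psi,\nabla^2\psi)$. The upper value is then
$\psi$ at all times. If the lower value is the same, then $H^+=H^-$ at
$(x,\nabla\psi(x),\nabla^2\psi(x))$, and this point is arbitrary.

\subsection{Isaacs' Condition under Convex Constraints}

Fix $(x,\iota)$. Let $E_{x,\iota}$ be the space of functions of $(u,v)$
spanned by $1$, the entries of $b$ and $a$, and the rates
$q_{\iota j}$. Write $k_{x,\iota}=k(x,\iota,\cdot,\cdot)$. In (R2) and
(R3), one may take $X=(1,b,a,q)$.

\begin{thm}\label{sdg}
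Let $(E_{x,\iota},k_{x,\iota})$ satisfy {\rm(R1)--(R3)}. Then Isaacs'
condition holds at $(x,\iota)$ for every constraint if and only if this
pair is of type {\rm(T1)}, {\rm(T2)}, or {\rm(T3)}.

If moreover $m,n\ge2$ and $\Omega=\rr^m\times\rr^n$, this happens if
and only if one of the following holds at $(x,\iota)$.
\begin{itemize}
\item[(i)] There are analytic functions $\Theta_i$ and $D_i$, with
$D_1(u)+D_2(v)>0$, such that
$$(b,a,q,k)=\frac{\Theta_1(u)+\Theta_2(v)}{D_1(u)+D_2(v)}.$$
\item[(ii)] The drift $b$ is bi-affine, $k$ is convex-concave, and $a$
and $q$ do not depend on the controls.
\end{itemize}
\end{thm}

\para{Proof.} Up to additive constants, the functions $H$ are exactly
the elements of $k_{x,\iota}+E_{x,\iota}$. So the first statement is
Theorem~\ref{main}.

For the second, (T3) does not occur, and (T1) is (i) because
$1\in E_{x,\iota}$. A nonnegative bi-affine function on
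$\rr^m\times\rr^n$ is constant. In (T2), this applies first to $D$, and
then to $q_{\iota j}$ and to $y'ay$ for every $y\in\rr^d$. Hence (T2)
is (ii). \qed

Case (ii) is the vector form of assumption (A7) of \cite{SongY}. Case
(i) is their separability assumption (A6), imposed on all the
coefficients after the time change $dt=D\,ds$.

\subsection{Markov Chain Approximations}

Suppose now that $\sigma$ and $q$ are uncontrolled, and consider the
central difference chain of \cite[Section IV]{SongY} with mesh size $h$
and a positive discount rate. We need the following features of it. Its
transition probabilities $p^h$ are affine functions of $b$ with
uncontrolled coefficients. The probabilities of moving to $x+he_i$ and
to $x-he_i$ differ by a positive multiple of $b_i$. Its time step is
uncontrolled, so discounting amounts to uncontrolled absorption.

\begin{thm}
Let $h$ be such that the $p^h$ are nonnegative on $\Omega$, and let
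$(E_{x,\iota},k_{x,\iota})$ satisfy {\rm(R1)--(R3)} at every
nonabsorbing grid state. Then the approximating game has robust saddle
points if and only if each of these pairs is of type {\rm(T1)},
{\rm(T2)}, or {\rm(T3)}.
\end{thm}

\para{Proof.} By the features just listed, the transition probabilities
out of $(x,\iota)$ span $E_{x,\iota}$, and the cost per step is a
positive constant times $k_{x,\iota}$. Such a constant does not affect
the type. Apply Theorem~\ref{main}. \qed

\section{Further Remarks}

We close with examples that delimit Theorem~\ref{main}. They use two
observations, both immediate from Definition~\ref{types}. In types (T1)
and (T3), the mixed derivatives $f_{\xi\eta}$ of any $f\in\F$ vanish at
its critical points. In type (T2), $X$ maps segments in either control
into straight lines.

Type (T3) cannot be omitted. On $\rr\times\rr$, let $E$ be spanned by
$1$ and the components of $b$, where
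$$b=\Big(u+\frac{u^3v^2}{3},\,v,\,v^2\Big),\qquad
c=\frac{u^2}{2}+\frac{u^4v^2}{4}.$$
Conditions (R1)--(R3) hold, and so does (T3), with $D=1$,
$\rho=1+u^2v^2$, and $\kappa=u$. The curves $b(u,\cdot)$ are not
straight, which excludes (T2). Under (T1), $D$ and $Dv$ would be
separable, so $D_u=0$. Then $D(v)(1+u^2v^2)$ would be independent of
$v$, which is impossible.

Condition (R3) cannot be omitted, for any $n$. Let $m=1$,
$\Omega=(0,1)^{1+n}$, and $\zeta=u+u^2v_1$, and take
$$E=\spn\{1,v_1,\ldots,v_n,\zeta\},\qquad c=\zeta^2-|v|^2.$$
Conditions (R1) and (R2) hold. Every $f\in\F$ is quasiconvex in $u$ and
concave in $v$, so the saddle property follows from Sion's theorem for
quasiconvex-quasiconcave functions \cite{Sion}. Each point is critical
for some $f\in\F$, and there $f_{uv_1}=2u^2\zeta_u\ne0$. This excludes
(T1) and (T3). Under (T2), every $\zeta(\cdot,v)$ would be a fractional
linear function of the same label, so its Schwarzian derivative in $u$
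would not depend on $v$. But this derivative is
$-6v_1^2/(1+2uv_1)^2$.

Redundant control directions must also be excluded. For $m\ge2$ and
$n\ge3$, let $E$ consist of the functions $g_0(v)+|u|^2g_1(v)$ on
$\rr^m\times\rr^n$ with $g_0,g_1$ affine, and let $c=0$. All of
(R1)--(R3) hold except the rank condition in $u$. The saddle property
holds because $|u|^2$ maps each $K_1$ onto an interval. Yet
$(|u|^2-1)v_1$ has critical points with a nonzero mixed derivative, and
$|u|^2$ is not a ratio of affine functions. So the pair is of none of
the three types.

Two cases are not settled here. The first is that of joint rank two
with $m+n\ge3$, which includes planar systems in which both players
steer both coordinates. We do not know whether further types occur
there. The second is that of a smaller family of constraints. If only
coordinate boxes are allowed, for instance, one may add a bi-affine
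game in some coordinates to a separable game in the others, so the list
must be longer.

\end{document}
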